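# A Noise Threshold for Global Recovery by the Distributed Clipped Subgradient Method in Gaussian Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under heavy-tailed noise, the distributed clipped subgradient method approaches stationarity on weakly convex problems. This paper asks when stationarity can be improved to signal recovery in non-smooth phase retrieval. We consider $M$ real Gaussian measurements of a unit signal in $\mathbb R^n$, with $Cn\le M\le n^2/\log^2 n$, a sufficiently large constraint set, polynomially small steps and rare clipping. The gradient noise is the sum of a general heavy-tailed part and an independent isotropic part. The step size and the clipped variance of the isotropic part define a temperature $T$. We prove that, with high probability, the critical temperature for worst-case initialization is $n/M^2$, up to powers of $\log(M/n)$. If $T\le cn\log^2(M/n)/M^2$, there is a ball of initial points from which the method stays far from the signal for exponentially many iterations. If $Cn\log^{9/2}(M/n)/M^2\le T\le c/n$, it reaches a prescribed constant accuracy from every initial point of norm at most six, once the steps sum to $CT^{-1}\log n$. In particular, with enough isotropic noise, linearly many measurements suffice without spectral initialization.

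## 1 INTRODUCTION

Distributed stochastic optimization lets a network of agents solve a common problem from local data. When the gradient noise is heavy-tailed, the agents usually clip their stochastic gradients. Hu, Sun, Chen, Wang and Wang [1] added clipping to the distributed projected subgradient method of [2]. For non-smooth weakly convex objectives, they proved that the Moreau envelope converges along the iterates and that its smallest gradient tends to zero. Later work studies stationarity rates in centralized [3] and decentralized [4] settings.

The experiment in [1] suggests more. On robust phase retrieval, with a linear number of measurements and no spectral initialization, the method recovers the signal. This raises the question of how far the guarantee of [1] can be improved on that problem.

The robust phase retrieval objective is sharp and weakly convex, so local methods converge from a good initial point [5–7]. Its stationary points cluster near the signal, the origin and a sphere orthogonal to the signal [7]. Convergence of the subgradient method to critical points is studied in [8]. Closest to this paper, Wang, Díaz and Jiang [9] show that the benign landscape of the population objective does not transfer to the empirical one. Global guarantees are known for other losses: for smooth losses with a linear or nearly linear sample size (see [10–12] and the references in [11]), and for the amplitude loss with fresh samples [13].

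Noise can help an algorithm leave spurious minima. This has been observed for phase retrieval [14] and analyzed for clipped heavy-tailed noise in [15]. The general results of [16,17] compare the empirical and population objectives in the supremum norm and tolerate an error of order $1/n$. The available error bound here is $\sqrt{n/M}$, so that route needs $M\gtrsim n^3$.

We work with $Cn\le M\le n^2/\log^2n$ Gaussian measurements, small steps and rare clipping. The contributions are as follows.

(1) We prove a lower bound on the noise needed for recovery. Below the temperature $cn\log^2(M/n)/M^2$, the method of [1] is trapped for exponentially many iterations from some initial points. This requires spurious wells of width $(n/M)\log(M/n)$, and not only spurious minimizers.

(2) We show that the bound is tight up to a factor of order $\log^{5/2}(M/n)$. Above that level, and up to $c/n$, the same update law recovers the signal to constant accuracy from every initial point in a fixed ball. To our knowledge, no such guarantee was known for this method and loss with $M=O(n)$.

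(3) In contrast to [16,17], the proof does not need the temperature to exceed the sampling error. It shows that a positive-temperature Moreau envelope has the strict saddle property, although the objective does not.

## 2 NOTATIONS AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and operator norms, $B(x,r)$ for a closed ball, and $\mathcal P_\Omega$ for the projection onto $\Omega$. Clipping is the map $\mathrm{clip}_\tau=\mathcal P_{B(0,\tau)}$. For a matrix $W$, the submatrix with rows in $J$ is $W_J$. The positive constants $c,C$ may change from line to line. They are absolute, except where they are stated to depend on a target accuracy.

### 2.1 Network

There are $N$ agents, which communicate at iteration $k$ through a nonnegative matrix $A(k)=[a_{i,j}(k)]$. Define
$$\Gamma=1+\sup_{i,k}\sum_{l=0}^k\sum_{j=1}^N\Big|[A(k)\cdots A(l)]_{i,j}-\tfrac1N\Big|.$$

### 2.2 Weak Convexity and Wells

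A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. We call $(x^\circ,r)$ a *well* of $f$ if
$$\langle\zeta,x-x^\circ\rangle\ge r^2\quad\text{whenever } r\le\|x-x^\circ\|\le4r\text{ and }\zeta\in\partial f(x).$$

### 2.3 Moreau Envelope at Positive Temperature

Let $f$ be 3-weakly convex and let $T>0$. Put
$$U_z(x)=f(x)+3\|x-z\|^2,\qquad \Phi(z)=-T\log\int e^{-U_z(x)/T}dx.$$
The function $\Phi$ is known as the local entropy [19], and it tends to a Moreau envelope as $T\to0$. Let $\nu_z$ be the probability measure proportional to $e^{-U_z/T}$, with expectation $\mathbb E_z$, and let $\hat z$ minimize $U_z$. Then
$$\nabla\Phi(z)=6(z-\mathbb E_zx),\qquad\nabla^2\Phi(z)=6I-\tfrac{36}T\mathrm{Cov}_z(x).\tag{1}$$

Since $U_z$ is 3-strongly convex, the marginals of $\nu_z$ are log-concave, and the following standard inequalities hold [20]:
$$\mathbb E_z\|x-\hat z\|^2\le \tfrac{nT}3,\qquad\nu_z\big(\|x-\hat z\|\ge\sqrt{nT/3}+t\big)\le e^{-3t^2/(2T)},\tag{2}$$
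$$\mathrm{Var}_z\,\phi\le\tfrac T3\,\mathbb E_z\|\nabla\phi\|^2,\tag{3}$$
$$\|\mathbb E_z[\phi^2x]-\mathbb E_zx\|\le\tfrac{2T}3\big(\mathbb E_z\|\nabla\phi\|^2\big)^{1/2}\quad\text{if }\mathbb E_z\phi^2=1.\tag{4}$$
Inequality (4) combines the transport and logarithmic Sobolev inequalities.

## 3 PROBLEM FORMULATION

Let $x^\star\in\mathbb R^n$ be a unit vector, $n\ge2$, and let $b_j=\langle w_j,x^\star\rangle$ for $j=1,\dots,M$, where $M=Nm$. Agent $i$ holds the pairs $(w_j,b_j^2)$ in its own block $\mathcal J_i$ of $m$ indices. As in [1, Section 5], the problem is
$$\min_{x\in\Omega}f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\frac1m\sum_{j\in\mathcal J_i}\big|\langle w_j,x\rangle^2-b_j^2\big|.$$
Let $W$ have rows $w_j^\top$. Write $\bar f=\mathbb Ef$, $d(x)=\min_\pm\|x\pm x^\star\|$ and $\Lambda=\log(M/n)$.

**Assumption 1.** The $w_j$ are independent $\mathcal N(0,I_n)$ vectors, and $C_0n\le M\le n^2/\log^2n$ for a sufficiently large constant $C_0$.

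This forces both $n$ and $M/n$ to be large. We write $o(1)$ for a quantity that tends to zero uniformly as $C_0\to\infty$.

**Assumption 2.** Each $A(k)$ is doubly stochastic, and $\Gamma<\infty$.

**Assumption 3.** The set $\Omega$ is convex and compact, and contains $B(0,10)$.

**Remark 1.** The network assumptions of [1] imply Assumption 2 when every agent is its own neighbor [18].

**Lemma 1** ([21, Chapters 4 and 7], [5, Theorem 2.8]). *Under Assumption 1, with probability at least $1-e^{-cn}$:*

- *(a) $\|W^\top W/M-I\|\le10^{-3}$;*
- *(b) $\|W_J\|^2\le C\big(n+|J|\log(eM/|J|)\big)$ for every nonempty $J$;*
- *(c) $|f(x)-\bar f(x)|\le C\sqrt{n/M}\,\|x-x^\star\|\|x+x^\star\|$ for every $x$.*

Part (b) is the Gaussian operator norm bound with a union bound over $J$.

Every $\zeta\in\partial f(x)$ has the form $\frac2M\sum_js_j\langle w_j,x\rangle w_j$ with $s_j\in\mathrm{sign}(\langle w_j,x\rangle^2-b_j^2)$. Moreover $s_j\langle w_j,x\rangle^2\ge\langle w_j,x\rangle^2-2b_j^2$. Hence (a) implies that $f$ is 3-weakly convex and that
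$$\|\zeta\|\le3\|x\|,\qquad\langle\zeta,x\rangle\ge1.9\|x\|^2-4.1.\tag{5}$$
Since $\bar f(x)\ge\frac2\pi\|x-x^\star\|\|x+x^\star\|$, part (c) gives $f\ge d/2$. Together with (5) and weak convexity, this shows that
$$(0,3)\text{ is a well, and }(\pm x^\star,r)\text{ are wells for every }r\le1/20.\tag{6}$$

We also use the result of [7] that the stationary points of $\bar f$ are $0$, $\pm x^\star$, and the points orthogonal to $x^\star$ of norm $0.4416\ldots$.

## 4 ALGORITHM ANALYSIS

### 4.1 Algorithm

All agents start at the same point $x_0$ and use the update law of [1]:
$$v_{i,k}=\sum_ja_{i,j}(k)x_{j,k},\qquad x_{i,k+1}=\mathcal P_\Omega\big[v_{i,k}-\alpha_k\,\mathrm{clip}_{\tau_k}(g_{i,k}+\xi_{i,k})\big].\tag{7}$$
Here $g_{i,k}+\xi_{i,k}$ is the stochastic subgradient, and $\alpha_k,\tau_k>0$ are fixed in advance. Let $\bar x_k=\frac1N\sum_ix_{i,k}$, and let $\mathcal F_k$ be the history before iteration $k$. Probabilities concerning (7) are conditional on $W$.

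**Assumption 4.** We have $\mathbb E[g_{i,k}|\mathcal F_k]\in\partial f_i(v_{i,k})$ and $\mathbb E[\|g_{i,k}\|^p|\mathcal F_k]\le L^p$ for some $p\in(1,2]$. We enlarge $L$ so that $L\ge1+20\max_i\|\Sigma_i\|$, where $\Sigma_i=\frac1m\sum_{j\in\mathcal J_i}w_jw_j^\top$.

**Assumption 5.** At each iteration, the $\xi_{i,k}$ are independent copies of a rotationally invariant vector $\xi$. They are independent of $\mathcal F_k$ and $(g_{i,k})_i$ jointly.

The case $\xi=0$ is the noise model of [1]. The vector $\xi$ needs no moments, and the agents may add it themselves. Define the *temperature*
$$T_k=\frac{\alpha_k\,\mathbb E\min\{\|\xi\|,\tau_k\}^2}{2nN}.$$

**Assumption 6** (small steps and rare clipping). With $\epsilon=n^{-10}$, for every $k$,
$$\Gamma L\alpha_k\tau_k\le\epsilon^2,\qquad L^p\tau_k^{1-p}+L\,\mathbb P(\|\xi\|>\tau_k/2)\le\epsilon.$$

### 4.2 Some Technical Lemmas

In Lemmas 2 and 3, suppose that Assumptions 1–6 and Lemma 1(a) hold.

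**Lemma 2.** *If $\|\bar x_k\|\le9$, then*
$$\bar x_{k+1}=\bar x_k-\alpha_ku_k+\omega_k,\qquad \omega_k=-\frac{\alpha_k}N\sum_i\mathrm{clip}_{\tau_k}(\xi_{i,k}),$$
*where:*

- *(a) $\omega_k$ is rotationally invariant and independent of $\mathcal F_k$, with $\|\omega_k\|\le\epsilon^2$ and $\mathbb E\|\omega_k\|^2=2\alpha_knT_k$;*
- *(b) $\|\bar x_{k+1}-\bar x_k\|\le\epsilon^2$ and $\alpha_k\mathbb E[\|u_k\|^2|\mathcal F_k]\le2\epsilon^2$;*
- *(c) there are $\mathcal F_k$-measurable $x'_k$ and $\zeta'_k\in\partial f(x'_k)$ with $\|x'_k-\bar x_k\|\le2\epsilon$ and $\|\zeta'_k-\mathbb E[u_k|\mathcal F_k]\|\le20\epsilon$.*

*Proof:* See Appendix A. □

**Lemma 3.** *Let $(x^\circ,r)$ be a well with $r\ge n^{-2}$ and $\|x^\circ\|+3r\le9$. Suppose that $nT_k\le cr^2$ for all $k$, with $c$ small enough. Then the probability that $\bar x_k\in B(x^\circ,2r)$ and $\bar x_{k'}\notin B(x^\circ,3r)$ for some $k<k'\le K$ is at most $Ke^{-n}$.*

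*Proof:* See Appendix B. □

The next lemma supplies a wide spurious well.

**Lemma 4.** *There is an absolute constant $c_0>0$ such that, under Assumption 1 and with probability at least $1-e^{-cn^2/M}$, the function $f$ has a well $(x^\circ,r)$ with*
$$x^\circ\perp x^\star,\qquad 0.4\le\|x^\circ\|\le0.5,\qquad r=c_0n\Lambda/M.$$

*Proof:* See Appendix C. □

The last two lemmas concern temperatures in the range
$$C\,\frac{n\Lambda^{9/2}}{M^2}\le T\le\frac cn.\tag{8}$$
Fix $r_0\in(0,1/20]$ and put $\mathcal S=\{x:d(x)\le r_0\}$. The constants in these two lemmas, including $C_0$ and those in (8), may depend on $r_0$. The range (8) is nonempty when $C_0$ is large.

**Lemma 5.** *There is $c_1>0$ such that, under Assumption 1 and with probability at least $1-e^{-cn^2/M}$, some unit vector $\mathbf e$ has the following property. For every $T$ in (8) and every $z\in\mathbb R^n$, at least one of these holds:*
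$$\text{(a) }\|\nabla\Phi(z)\|\ge c_1,\qquad\text{(b) }\mathbf e^\top\nabla^2\Phi(z)\mathbf e\le-\tfrac1{10},\qquad\text{(c) }\nu_z(\mathcal S)\ge\tfrac12.$$

*Proof:* See Appendix D. □

**Lemma 6.** *On the event of Lemma 5, let $T$ satisfy (8) and let $\Pi$ be the probability measure proportional to $e^{-f/T}$. Then every $\phi\in C_c^\infty(\mathbb R^n\setminus\mathcal S)$ satisfies*
$$\int\phi^2\,d\Pi\le440\,T\int\|\nabla\phi\|^2\,d\Pi.$$

*Proof:* See Appendix E. □

### 4.3 Convergence Analysis and Main Results

**Theorem 1** (trapping below the threshold). *There are absolute constants $c,c_0,C_0>0$ such that, under Assumption 1, the following holds with probability at least $1-e^{-cn^2/M}$ over $W$. There is a ball of radius $2c_0n\Lambda/M$ in $B(0,1)$ such that, if $x_0$ lies in this ball, Assumptions 2–6 hold and*
$$T_k\le c\,\frac{n\Lambda^2}{M^2}\quad\text{for all }k,$$
*then for every $K$,*
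$$\mathbb P\big(d(\bar x_k)\ge1\text{ for all }k\le K\big)\ge1-Ke^{-n}.$$

*Proof:* Take the well of Lemma 4 and the ball $B(x^\circ,2r)$, and apply Lemma 3. On $B(x^\circ,3r)$ we have $d\ge\sqrt{1.16}-3r\ge1$. □

**Theorem 2** (recovery above the threshold). *For each $\eta\in(0,0.1]$ there are $c,C,C_0>0$ such that, under Assumption 1, the following holds with probability at least $1-e^{-cn^2/M}$ over $W$. Let Assumptions 2–6 hold with constant $\alpha_k=\alpha$ and $\tau_k=\tau$, and let the temperature $T$ satisfy (8). Then for every $x_0\in B(0,6)$ and every $K\ge C\log n/(\alpha T)$,*
$$\mathbb P\big(d(\bar x_K)\le\eta\big)\ge1-\tfrac1n-3Ke^{-n}.$$

*Proof:* See Appendix F. □

**Remark 2.** The schedules of [1, Theorem 1] satisfy $\alpha_k\tau_k\to0$ and $\tau_k\to\infty$. If $\mathbb E\|\xi\|<\infty$, then $T_k\le\alpha_k\tau_k\mathbb E\|\xi\|/(2nN)\to0$. Hence every such schedule, started at a late enough index, falls under Theorem 1.

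**Remark 3.** The trapping ball depends on the data, so Theorem 1 does not assert failure from a random start. Theorem 2 holds for data-dependent starts, including those in the trapping ball.

## 5 AN EXAMPLE WITH LÉVY-STABLE NOISE

Let $\xi$ be isotropic stable with a fixed index $a\in(1,2)$ and median norm $\gamma$. Then $\mathbb P(\|\xi\|>t)\asymp(\gamma/t)^a$ for $t\ge\gamma$. For $\tau\ge\gamma$ this gives $T\asymp\alpha\gamma^a\tau^{2-a}/(nN)$. Up to powers of $\Lambda$, the threshold is therefore
$$\alpha\,\gamma^a\,\tau^{2-a}\approx N\,(n/M)^2 .$$
Because the variance is infinite, the clipping level affects the temperature even when clipping is rare.

The hypotheses of Theorem 2 can be met with polynomial parameters. Take $\tau=\gamma\tau_0$ with $\tau_0=C(Ln^{10})^{1/a}$, and choose $\alpha$ to give a prescribed $T$ in (8). Then $\alpha\tau\asymp nNT\tau_0^{a-1}/\gamma$. For fixed $p$, Assumption 6 holds once $\gamma$ reaches a polynomial in $n,N,L,\Gamma$. At that value, the iteration count in Theorem 2 is polynomial too. In this regime the isotropic noise is much larger than the subgradient.

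## 6 CONCLUSION

For Gaussian phase retrieval with small steps and rare clipping, this paper locates the temperature at which the stationarity guarantee of [1] can be improved to recovery from a worst-case start. It is $n/M^2$, up to powers of $\log(M/n)$.

The logarithmic exponents $2$ and $9/2$ do not match. The constant $C_0$ is not explicit, so the results do not cover the ratio $M=3n$ used in [1]. It also remains open whether mini-batch noise with larger steps can replace the isotropic noise.

## 7 APPENDIX

Auxiliary symbols are local to each appendix.

### A Proof of Lemma 2

Since $v_{i,k}\in\Omega$, we have $\|x_{i,k+1}-v_{i,k}\|\le\alpha_k\tau_k$. Unrolling (7) from the common initial point gives
$$\|v_{i,k}-\bar x_k\|\le\Gamma\sup_l\alpha_l\tau_l\le\epsilon^2/L.$$
So the projections are inactive when $\|\bar x_k\|\le9$. The decomposition then holds with $u_k$ the average of
$$u_{i,k}=\mathrm{clip}_{\tau_k}(g_{i,k}+\xi_{i,k})-\mathrm{clip}_{\tau_k}(\xi_{i,k}).$$
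Part (a) is immediate. Clipping is nonexpansive, so $\|u_{i,k}\|\le\min\{\|g_{i,k}\|,2\tau_k\}$. This gives (b).

Let $\zeta_i=\mathbb E[g_{i,k}|\mathcal F_k]$, with average $\bar\zeta$. We have $u_{i,k}=g_{i,k}$ unless $\|g_{i,k}\|$ or $\|\xi_{i,k}\|$ exceeds $\tau_k/2$. Hence
$$\|\mathbb E[u_k|\mathcal F_k]-\bar\zeta\|\le2L^p(\tau_k/2)^{1-p}+2L\,\mathbb P(\|\xi\|>\tau_k/2)\le4\epsilon.$$

For every $y$,
$$f_i(y)\ge f_i(v_{i,k})+\langle\zeta_i,y-v_{i,k}\rangle-(y-v_{i,k})^\top\Sigma_i(y-v_{i,k}).$$
The function $f_i$ is $L$-Lipschitz on $B(0,10)$, and the $\Sigma_i$ average to $W^\top W/M$. Replacing $v_{i,k}$ by $\bar x_k$ and averaging therefore gives
$$f(y)\ge f(\bar x_k)+\langle\bar\zeta,y-\bar x_k\rangle-3\|y-\bar x_k\|^2-4\epsilon^2.$$
Let $x_k'$ minimize $f(y)-\langle\bar\zeta,y-\bar x_k\rangle+4\|y-\bar x_k\|^2$. Comparison with $y=\bar x_k$ gives $\|x'_k-\bar x_k\|\le2\epsilon$. Finally, $\zeta_k'=\bar\zeta-8(x_k'-\bar x_k)$ lies in $\partial f(x_k')$, which proves (c). □

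### B Proof of Lemma 3

Put $h_k=\bar x_k-x^\circ$, $\theta=n/r^2$ and $Z=\|h_{k+1}\|^2-\|h_k\|^2$. Suppose that $2r\le\|h_k\|\le3r$. Lemma 2 gives $\theta|Z|\le1$. By Lemma 2(c), (5) and the well property,
$$\langle h_k,\mathbb E[u_k|\mathcal F_k]\rangle\ge r^2-C\epsilon.$$
Conditionally on $\mathcal F_k$, the increment $\Delta=h_{k+1}-h_k$ satisfies
$$\mathbb E\|\Delta\|^2\le4\alpha_k(nT_k+\epsilon^2),\qquad\mathbb E\langle h_k,\Delta\rangle^2\le36r^2\alpha_k(T_k+\epsilon^2),$$
where the second bound uses the isotropy of $\omega_k$. Therefore
$$\mathbb E[Z+\theta Z^2|\mathcal F_k]\le\alpha_k(-2r^2+C\epsilon+CnT_k)\le0.$$
Since $e^t\le1+t+t^2$ for $|t|\le1$, the process $e^{\theta\|h_k\|^2}$ is a supermartingale while it stays in this annulus.

Any crossing contains an index $1\le l\le K$ with $2r<\|h_l\|\le2.5r$, after which the annulus is first left through its outer boundary. For each $l$, optional stopping bounds the probability of this by $e^{-\theta(9-6.25)r^2}\le e^{-n}$. Summing over $l$ completes the proof. □

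### C Proof of Lemma 4

We use a weighted second moment, in the spirit of critical point counts for spin glasses [23]. We then amplify the probability by concentration, an idea that goes back to [24].

We fix a large constant $\beta$, then a small constant $\kappa$, and finally $C_0$. Put $\delta=\kappa n\Lambda/M$ and $\ell=M\delta$. Then $\beta^2\delta=o(1)$ and $n/\ell=o(1)$.

**Step 1: good directions.** For independent standard normals $b,u$ and $s\in[0.4,0.5]$, define
$$\iota=\mathbf 1\big\{1\le|b|\le2,\ \big|s|u|-|b|\big|\le\delta\big\},$$
$$\gamma=\frac{1+\beta\iota}{1+\beta\,\mathbb E[\iota|b]},\qquad\psi=(1-\iota)\,u\,\mathrm{sign}(s|u|-|b|).$$
Thus $\mathbb E[\gamma|b]=1$, and $\gamma\le1$ wherever $\psi\ne0$. The function
$$s\mapsto\mathbb E[\gamma u\psi]=\tfrac4\pi\Big(\arctan s+\tfrac s{1+s^2}\Big)-1+o(1)$$
is continuous and changes sign on $[0.4,0.5]$. Fix $s$ at a zero.

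For a unit vector $y\perp x^\star$, put $u_j=\langle w_j,y\rangle$. Let $\iota_j,\gamma_j,\psi_j$ be the values at $(b_j,u_j)$, let $I=\{j:\iota_j=1\}$, and let $\Psi=(\psi_j)_{j\le M}$. Call $y$ *good* if:

1. $\|W^\top\Psi\|\le\ell$;
2. $|I|\le C_3\beta\ell$;
3. for each unit $h$, at least $c_3\beta\ell$ indices $j\in I$ satisfy $|\langle w_j,h\rangle|\ge c_3$;
4. $\big|\|\Psi\|^2/M-1\big|\le c_4$.

The constants $c_3,C_3$ come from Step 3, and $c_4\le1/2$ comes from Step 4. None of them depends on $\beta$ or $\kappa$.

**Step 2: good directions give wells.** Assume only conditions 1–3, with the relaxed bounds $3\ell$, $2C_3\beta\ell$ and $c_3\beta\ell/2$. Let $x^\circ=sy$ and $t_j=\langle w_j,h\rangle$. On moving from $x^\circ$ to $x^\circ+h$, the $j$th loss increases by at least $2s\psi_jt_j-t_j^2$ if $j\notin I$. It increases by at least $|t_j|-10\delta-t_j^2$ if $j\in I$. By Lemma 1(a),
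$$f(x^\circ+h)-f(x^\circ)\ge\big(\tfrac12c_3^2\beta-3\big)\delta\|h\|-20C_3\beta\delta^2-\tfrac32\|h\|^2.$$
Put $R=80C_3/c_3^2$ and $r=R\delta$. Fix $\beta\ge1$ with $c_3^2\beta/4\ge3+16R$. The right side is then at least $\frac52\|h\|^2$ for $r\le\|h\|\le4r$. For these $h$, weak convexity gives $\langle\zeta,h\rangle\ge\|h\|^2$ for all $\zeta\in\partial f(x^\circ+h)$. So $(x^\circ,r)$ is a well.

**Step 3: first moment.** Let $P_y$ be the projection onto $\{x^\star,y\}^\perp$, and set
$$Z_y^0=\Big(\prod_j\gamma_j\Big)\Big(1+\frac{\|\Psi\|^2}n\Big)^{(n-2)/2}\exp\Big(-\frac{\|P_yW^\top\Psi\|^2}{2n}\Big),\qquad Z_y=Z^0_y\,\mathbf 1\{y\text{ good}\}.$$
Gaussian integration shows that $Z_y^0$ is a probability density with respect to the law of $W$. Under the new law, the pairs $(b_j,u_j)$ are independent, with density $\gamma$ relative to the Gaussian law. Given these pairs, $P_yW^\top\Psi$ is centered Gaussian with covariance at most $nP_y$. The vectors $P_yw_j$ with $j\in I$ remain independent standard Gaussians in $\{x^\star,y\}^\perp$, because $\psi_j=0$ on $I$.

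We check that each condition fails with probability $o(1)$ under this law.

- The sums $\sum_jb_j\psi_j$ and $\sum_ju_j\psi_j$ are centered, by symmetry and by the choice of $s$. Hence $\mathbb E\|W^\top\Psi\|^2\le n^2+CM=o(1)\ell^2$, which gives condition 1.
- The size $|I|$ is binomial with mean of order $\beta\ell$, and $\mathbb E[\gamma\psi^2]=1+o(1)$. Chebyshev's inequality gives conditions 2 and 4, and also $|I|\ge c\beta\ell$.
- Given $I$, the rows in $I$ are i.i.d. Their coordinates $b_j,u_j$ have independent symmetric signs and magnitudes in $[1,6]$. So $\langle w_j,h\rangle$ has second moment at least 1 and bounded fourth moment, for every unit $h$. The Paley–Zygmund inequality gives $\mathbb P(|\langle w_j,h\rangle|\ge\frac12)\ge c$. By the VC inequality [21, Section 8.3], the empirical frequencies have expected uniform error $C\sqrt{n/|I|}=o(1)$. This gives condition 3.

Thus $\mathbb EZ_y\ge1/2$.

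**Step 4: second moment.** Let primes refer to a second direction $y'$. Since $Z_{-y}=Z_y$, we may assume that $q=\langle y,y'\rangle\in[0,1)$. Put $\theta=\sqrt{1-q^2}$.

In both exponentials, discard the components in $\mathrm{span}(x^\star,y,y')$, and integrate the other $n-3$ coordinates. This gives
$$\mathbb EZ_yZ_{y'}\le\frac{3M}n\,(\mathbb E\gamma\gamma')^M\;\mathbb E_q\big[(1-\varrho^2)^{-n/2}\,\mathbf 1_{\mathcal E}\big],\tag{9}$$
where
$$\varrho=\frac{\langle\Psi,\Psi'\rangle}{\sqrt{(n+\|\Psi\|^2)(n+\|\Psi'\|^2)}}.$$
Here $\mathcal E$ is condition 4 for both directions. Under $\mathbb E_q$, the triples $(b_j,u_j,u_j')$ are i.i.d., with their Gaussian law reweighted by $\gamma\gamma'/\mathbb E\gamma\gamma'$.

*The factor $(\mathbb E\gamma\gamma')^M$.* The function $\iota$ is even in $u$. By the Hermite expansion, $\mathrm{Cov}(\iota,\iota'|b)$ is a power series in $q^2$ with nonnegative coefficients and no constant term. Bounding the Gaussian densities shows that it is at most $C\min\{\delta,\delta^2/\theta\}$. These two facts give
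$$1\le\mathbb E\gamma\gamma'\le1+C\beta^2\min\{\delta,\ \delta^2q^2/\theta\}.$$
If $\theta\le\sqrt{n/M}$, then $M\delta\le2\kappa n\log(1/\theta)$. Otherwise $M\delta^2q^2/\theta\le\kappa nq^2\le2\kappa n\log(1/\theta)$. In both cases,
$$(\mathbb E\gamma\gamma')^M\le\theta^{-C\beta^2\kappa n}.\tag{10}$$

*The last factor for small $\theta$.* Let $N_\pm$ count the indices with $\psi_j\ge1$ and $\pm\psi'_j\ge1$. The event
$$u\in[9,10],\qquad u-u'\in[\theta/2,\theta]$$
has Gaussian probability at least $c$. On this event, $|b|<1$ contributes to $N_+$, and $su'<b<su$ contributes to $N_-$. In both cases $\gamma=\gamma'=1$. So each $N_\pm$ is binomial with success probability at least $c\theta$.

The Gram matrix of $\Psi,\Psi'$ has least eigenvalue at least $\min N_\pm$. Hence, on $\mathcal E$,
$$1-\varrho^2\ge1-|\varrho|\ge\frac{n+\min N_\pm}{3M}.\tag{11}$$
For $X\sim\mathrm{Bin}(M,t)$, direct summation gives
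$$\mathbb E(n+X)^{-n}\le\mathbb E\frac{X!}{(X+n)!}\le(Mt)^{-n}.$$
By Jensen's inequality, the last factor in (9) is at most $2(C/\theta)^{n/2}$. This is at most $2\theta^{-3n/4}$ for $\theta\le\theta_0$, an absolute constant.

*The last factor for $\theta>\theta_0$.* The function $\gamma\psi$ is odd in $u$. So $\mathbb E[\gamma\psi\gamma'\psi']=\sum_{l\text{ odd}}a_lq^l$, with $a_l\ge0$ and $\sum_la_l=\mathbb E(\gamma\psi)^2\le1$. Moreover
$$a_1=\mathbb E\big(\mathbb E[\gamma\psi u|b]\big)^2\le1-c,$$
because the inner expectation has modulus at most 1, and at most $1-c$ when $\frac12\le|b|<1$. For a suitable $c_4$, it follows that
$$0\le\mathbb E_q\psi\psi'\le q\big(1-(1-a_1)\theta^2\big)\le(1-2c_4)q.$$

Let $D=\langle\Psi,\Psi'\rangle/M-\mathbb E_q\psi\psi'$. Bernstein's inequality gives $\mathbb P_q(|D|>t)\le2e^{-cMt^2}$ for $t\le1$. On $\mathcal E$ we have $|\varrho|\le(1-c_4)q+2|D|$. If $|D|\le c_4/4$, convexity and the weighted AM–GM inequality give
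$$1-\varrho^2\ge(1-c_4)\theta^2+c_4\big(1-4D^2/c_4^2\big)\ge\theta^{2(1-c_4)}e^{-8D^2/c_4}.$$
Since $M/n$ is large, this case contributes at most $C\theta^{-(1-c_4)n}$. By (11), the case $|D|>c_4/4$ contributes at most $2(3M/n)^{n/2}e^{-cM}\le1$.

Now fix $\kappa$ small in (10). We obtain $\mathbb EZ_yZ_{y'}\le C(M/n)\theta^{-(1-c)n}$ for all $q$.

Let $Z$ be the average of $Z_y$ over uniform $y$. The overlap of two independent uniform directions has density at most $\sqrt n\,\theta^{n-4}$. Hence $\mathbb EZ^2\le Cn^{3/2}$, and $\mathbb P(Z>0)\ge cn^{-3/2}$ by the Cauchy–Schwarz inequality.

**Step 5: amplification.** Let $\mathcal A$ be the event that $Z>0$ and Lemma 1(b) holds. Then $\mathbb P(\mathcal A)\ge n^{-2}$. By [25, Proposition 2.1.1], $W$ differs from a member of $\mathcal A$ in at most $t$ rows, except with probability $e^{-t^2/M}/\mathbb P(\mathcal A)$.

Take $t=\lfloor c\kappa n\rfloor$ with $c$ small, so that Lemma 1(b) gives $\|W_J\|^2\le\ell$ for $|J|\le t$. Since $|\psi_j|\le|u_j|$, we have $\|W_J^\top\Psi_J\|\le\|W_J\|^2$. So if $W$ also satisfies Lemma 1, replacing the rows changes $W^\top\Psi$ by at most $2\ell$. It changes the counts in conditions 2 and 3 by at most $t=o(1)\ell$. Step 2 therefore applies to $W$.

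Since $n^2/M\ge\log^2n$, the total failure probability is at most $e^{-cn^2/M}$. □

### D Proof of Lemma 5

The main point is that $\nu_z$ cannot concentrate on the kinks of $f$. Their positive curvature is then too small to cancel the negative curvature along $x^\star$.

**Step 1: properties of the data.** Put $G=4\sqrt\Lambda$ and $J_0=\{j:|b_j|>G\}$. Let $E$ be the orthogonal complement of $\{w_j:j\in J_0\}$.

We have $\mathbb E\exp(\frac14b^2\mathbf 1_{|b|>G})\le1+2(n/M)^4$. Hence $\sum_{J_0}b_j^2\le n/\Lambda^2$, except with probability $e^{-n/(8\Lambda^2)}$. In particular, $|J_0|\le n/\Lambda^2$.

Given $(b_j)$, the components of the rows orthogonal to $x^\star$ are independent Gaussians. Except with probability $e^{-cn}$, those in $J_0$ form a matrix with least singular value at least $\sqrt n/2$. Then $x^\star+y\in E$ for some $y\perp x^\star$ with $\|y\|\le2/\Lambda$. With the same exceptional probability, every other row has a projection of norm at least $\sqrt n/2$ onto $E\cap(x^\star)^\perp$. So there is a unit vector $\mathbf e\in E$ with
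$$\|\mathbf e-x^\star\|\le2/\Lambda,\qquad\text{and}\qquad\|\mathcal P_Ew_j\|\ge\sqrt n/2\quad(j\notin J_0).\tag{12}$$

Let $\chi(t)=(1-|t|)_+$ and $\delta_0=C_2\Lambda^{3/2}n/M$. Define
$$\mathcal U=\{x:\|x\|\le0.45,\ |\langle x,x^\star\rangle|\le t_0\},\qquad J(x)=\big\{j:\big||\langle w_j,x\rangle|-|b_j|\big|\le\delta_0\big\}.$$
We claim that, for suitable absolute $t_0,C_2$ and except with probability $e^{-n}$, every $x\in\mathcal U$ satisfies
$$|J(x)|\le CM\delta_0,\qquad\frac{12}{M\delta_0}\sum_{j\notin J_0}\sum_\pm|b_j|^3\chi\Big(\frac{\langle w_j,x\rangle\pm b_j}{\delta_0}\Big)\le1.03.\tag{13}$$

Fix $x$ and a sign. Let $s$ be the norm of the component of $x$ orthogonal to $x^\star$. The variable $Y=\langle w,x\pm x^\star\rangle$ has variance $\varsigma^2=1+s^2+O(t_0)$. Given $Y$, the variable $b$ is Gaussian with mean $O(|Y|)$ and variance $s^2/\varsigma^2$. Therefore, as $(t_0,\vartheta,\delta_0)\to0$,
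$$\delta_0^{-1}\,\mathbb E\big[|b|^3e^{\vartheta b^2}\chi(Y/\delta_0)\big]\to\frac{2s^3}{\pi(1+s^2)^2}\le0.0402<\frac1{24},$$
uniformly in $s\le0.45$. Fix $t_0,\vartheta>0$ so that the left side is at most $1/24$ for small $\delta_0$.

Put $X=|b|^3\mathbf 1_{|b|\le G}\,\chi(Y/\delta_0)$ and $\lambda=\vartheta/G$. Since $\lambda X\le\vartheta b^2$, we have $\mathbb Ee^{\lambda X}\le1+\lambda\delta_0/24$. Hence $\sum_jX_j\le1.02M\delta_0/24$, except with probability $e^{-cC_2n\Lambda}$.

For large $C_2$, this allows a union bound over both signs and an $(n/M)^3$-net of $\mathcal U$, which has at most $e^{4n\Lambda}$ points. By Lemma 1(a), the second expression in (13) is $CG^3\delta_0^{-2}$-Lipschitz in $x$. The net error is therefore $o(1)$.

For the first bound, dominate the indicator by $2\sum_\pm\chi((\langle w,x\rangle\pm b)/(2\delta_0))$. This variable is bounded and has mean at most $C\delta_0$. Chernoff's bound and the same net apply, which proves (13).

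From now on assume (12), (13) and Lemma 1. The rest of the proof is deterministic.

**Step 2: localization.** Suppose that (a) fails. By (1) and (2), the subgradient $\zeta=6(z-\hat z)\in\partial f(\hat z)$ has norm at most $c_1+C\sqrt{nT}$. By (5), $\|\hat z\|\le2$. Weak convexity and Lemma 1(c) give
$$\bar f(y)\ge\bar f(\hat z)-\tfrac32\|y-\hat z\|^2-C\big(\|\zeta\|+\sqrt{n/M}\big)\qquad(\|y\|\le3).$$
On a plane containing $x^\star$ and $\hat z$, the function $\bar f$ is the two-dimensional population objective, which does not depend on $n$. By compactness, as the last term tends to zero, $\hat z$ approaches its stationary set.

Put $\epsilon_1=\frac12\min\{r_0,t_0,0.005\}$. For small $c_1$, $nT$ and $n/M$, the point $\hat z$ is thus within $\epsilon_1$ of a stationary point listed in Section 3. By (2), $\nu_z(B(\hat z,\epsilon_1))\ge1-e^{-n}$. If the stationary point is $\pm x^\star$, then (c) holds. Otherwise
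$$\nu_z(\mathcal U)\ge1-e^{-n},\tag{14}$$
and we prove (b).

**Step 3: curvature and marginal densities.** Let $p_j$ be the density of $\langle w_j,x\rangle$ under $\nu_z$. It is positive, continuous and log-concave. Put
$$s_j(x)=\mathrm{sign}(\langle w_j,x\rangle^2-b_j^2),\qquad\lambda_j=4|b_j|\big(p_j(b_j)+p_j(-b_j)\big).$$
The distributional second derivative of $|t^2-b^2|$ is $2\,\mathrm{sign}(t^2-b^2)$ plus atoms of mass $4|b|$ at $\pm b$. Integration by parts therefore gives, for a unit vector $v\in E$,
$$H(v):=\frac{\mathbb E_z(\partial_vU_z)^2}T=6+\frac2M\sum_j\mathbb E_z[s_j]\langle w_j,v\rangle^2+Q(v),\tag{15}$$
where $Q(v)=\frac1M\sum_{j\notin J_0}\lambda_j\langle w_j,v\rangle^2$. We regard $Q$ as a positive semidefinite form on $\mathbb R^n$. By Lemma 1(a), $H(v)\le9+\|Q\|$.

The function $\langle w_j,v\rangle p_j'$ is the marginal of the derivative of the density of $\nu_z$ along $v$. Hence
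$$2\sup p_j\le\int|p_j'|\le\frac{\mathbb E_z|\partial_vU_z|}{T|\langle w_j,v\rangle|}\le\frac{\sqrt{H(v)/T}}{|\langle w_j,v\rangle|}.$$
Let $P=\max_{j\notin J_0}\sup p_j<\infty$. Taking $v$ along $\mathcal P_Ew_j$ and using (12), we obtain
$$P^2\le\frac{9+\|Q\|}{nT}.\tag{16}$$

**Step 4: a reverse inequality.** We first show that, for $j\notin J_0$, $\delta\le1/(4P)$ and every $t$,
$$p_j(t)\le\frac3\delta\,\mathbb E_z\,\chi\Big(\frac{\langle w_j,x\rangle-t}\delta\Big).\tag{17}$$
Suppose that both $p_j(t\pm\delta)$ are below $p_j(t)/2$. Log-concavity then gives $p_j(t+h)\le P2^{-|h|/\delta}$ for $|h|\ge\delta$. The total mass would be at most $P\delta(2+1/\log2)<1$, which is impossible. So on one side of $t$, for $|h|\le\delta$,
$$p_j(t+h)\ge p_j(t)2^{-|h|/\delta}\ge p_j(t)(1-|h|/\delta).$$
Integrating against $\chi(h/\delta)$ proves (17).

Take $\delta=\min\{\delta_0,1/(4P)\}$. By (17), $\lambda_j\le(24G/\delta)\,\nu_z(j\in J(x))$ for $j\notin J_0$. Using Lemma 1(a,b), (13) and (14),
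$$\|Q\|\le\frac{24G}{M\delta}\,\mathbb E_z\|W_{J(x)}\|^2\le\frac{CG}\delta\big(\delta_0\Lambda+e^{-n}\big)\le C\Lambda^{3/2}\,\frac{\delta_0}\delta.\tag{18}$$

Suppose that $P\delta_0>1/4$. Then (16) and (18) give $P^2\le C\Lambda^{3/2}\delta_0P/(nT)$. That is,
$$P\delta_0\le\frac{C\Lambda^{3/2}\delta_0^2}{nT}=\frac{CC_2^2\,n\Lambda^{9/2}}{M^2T}.$$
By (8), the right side is at most $1/4$, a contradiction. Hence $\delta=\delta_0$ and $\|Q\|\le C\Lambda^{3/2}$.

**Step 5: negative curvature.** By (17) with $\delta=\delta_0$, together with (13) and (14), we have $Q(x^\star)\le1.03+o(1)$. By (12), $Q(\mathbf e-x^\star)\le C\Lambda^{-1/2}$. Hence $Q(\mathbf e)\le1.03+o(1)$.

Next, $s_j(x)b_j^2\le2\langle w_j,x\rangle^2-b_j^2$. For $x\in\mathcal U$, Lemma 1(a) and (12) therefore give
$$\frac2M\sum_js_j(x)\langle w_j,\mathbf e\rangle^2\le4(1.001)(0.45)^2-1.998+\frac C\Lambda\le-1.18+o(1).$$
Outside $\mathcal U$ this sum is at most 3. By (14) and (15), $H(\mathbf e)\le5.9$.

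Finally, integration by parts gives $\mathbb E_z[\langle\mathbf e,x-\mathbb E_zx\rangle\,\partial_{\mathbf e}U_z]=T$. The Cauchy–Schwarz inequality yields the Cramér–Rao bound $\mathrm{Var}_z\langle\mathbf e,x\rangle\ge T/H(\mathbf e)$. By (1),
$$\mathbf e^\top\nabla^2\Phi(z)\mathbf e\le6-36/5.9\le-1/10.\qquad\square$$

### E Proof of Lemma 6

We use the decomposition into strongly log-concave measures from [22]. Let $\tilde\Pi$ be the probability measure proportional to $e^{-\Phi/T}$, so that $\Pi=\int\nu_z\,\tilde\Pi(dz)$. For $\phi\ne0$, put $\psi(z)=(\mathbb E_z\phi^2)^{1/2}$. Then $\int\psi^2d\tilde\Pi=\int\phi^2d\Pi$. Since $\nabla(\psi^2)=\frac6T\mathrm{Cov}_z(\phi^2,x)$, inequality (4) gives
$$\|\nabla\psi(z)\|^2\le4\,\mathbb E_z\|\nabla\phi\|^2.\tag{19}$$

For a unit vector $v$, expand $\int(\partial_v\psi-\psi\,\partial_v\Phi/(2T))^2d\tilde\Pi\ge0$ and integrate by parts. This gives
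$$2T\int(\partial_v\psi)^2d\tilde\Pi\ge\int\psi^2\Big(\frac{(\partial_v\Phi)^2}{2T}-v^\top\nabla^2\Phi\,v\Big)d\tilde\Pi.$$
Add the case $v=\mathbf e$ to $1/(120n)$ times the sum over an orthonormal basis. Since $\nabla^2\Phi\preceq6I$,
$$4T\int\|\nabla\psi\|^2d\tilde\Pi\ge\int\psi^2V\,d\tilde\Pi,\qquad V=-\mathbf e^\top\nabla^2\Phi\,\mathbf e+\frac{\|\nabla\Phi\|^2}{240\,nT}-\frac1{20}.$$

We always have $V\ge-7$. In case (b) of Lemma 5, $V\ge1/20$. The same holds in case (a), after decreasing $c$ in (8).

In case (c), $\phi$ vanishes on a set of $\nu_z$-measure at least $1/2$. By (3),
$$\psi^2\le2\,\mathrm{Var}_z\phi\le\tfrac{2T}3\,\mathbb E_z\|\nabla\phi\|^2.$$
Combining these facts with (19),
$$\frac1{20}\int\phi^2d\Pi\le\int\psi^2V\,d\tilde\Pi+8\int_{\text{(c)}}\psi^2d\tilde\Pi\le22\,T\int\|\nabla\phi\|^2d\Pi.\qquad\square$$

### F Proof of Theorem 2

Take $r_0=\eta/3$ and work on the events of Lemmas 1 and 5. Note that $n^{-3}\le T\le c/n$. Let $\nabla f$ denote a Borel selection of $\partial f$, and let $\mathsf B$ be a Brownian motion in $\mathbb R^n$.

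**Step 1: the diffusion reaches $\mathcal S$.** Consider
$$dX=-\nabla f(X)\,dt+\sqrt{2T}\,d\mathsf B,$$
with $X_0$ uniform on $B(x_0,\epsilon)$. The drift has linear growth and the noise is nondegenerate and additive, so there is a unique strong solution. It is the $\Pi$-symmetric diffusion with Dirichlet form $T\int\|\nabla\phi\|^2d\Pi$ [27]. By Lemma 6, its semigroup killed on $\mathcal S$ has norm at most $e^{-t/440}$ on $L^2(\Pi)$.

We have $f(x)\ge0.9\|x\|^2-1.1$, and $f\le C$ on $B(0,7)$. So the law of $X_0$ has density at most $e^{C/T}(\sqrt n/\epsilon)^n$ with respect to $\Pi$. Hence $X$ hits $\mathcal S$ by the time $t_*=CT^{-1}\log n$, except with probability $n^{-2}$.

**Step 2: embedding the algorithm.** We use a Skorokhod embedding. Let $\sigma_0=0$. At time $\sigma_k$, draw $R_k$ independently with the law of $\|\omega_k\|$. Let $\sigma_{k+1}$ be the first $t\ge\sigma_k$ with $\sqrt{2T}\|\mathsf B_t-\mathsf B_{\sigma_k}\|=R_k$, and set
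$$\omega_k=\sqrt{2T}\,(\mathsf B_{\sigma_{k+1}}-\mathsf B_{\sigma_k}).$$
Then draw $(g_{i,k},\xi_{i,k})_i$ from their conditional law given $\omega_k$ and $\mathcal F_k$. By rotational invariance, the algorithm has the correct law.

The Brownian exit time from the unit ball has mean $1/n$ and second moment at most $2/n^2$. So the durations $\Delta_k=\sigma_{k+1}-\sigma_k$ are i.i.d., with
$$\mathbb E\Delta_k=\alpha,\qquad\mathbb E\Delta_k^2\le\alpha\epsilon^4/(nT)\le\alpha\epsilon^2.\tag{20}$$
In particular $\alpha\le\epsilon^2$. Put $K_0=\lceil2t_*/\alpha\rceil$, so that $\alpha K_0\le Cn^3\log n$.

**Step 3: tracking.** We use a feedback coupling of the kind in [26]. Let $Y_0$ have the law of $X_0$, and let
$$dY=(-\nabla f(Y)+\upsilon_t)\,dt+\sqrt{2T}\,d\mathsf B,\qquad D_k=\bar x_k-Y_{\sigma_k}.$$
Let $k^*$ be the first $k$ with $k=K_0$, or $\|\bar x_k\|>9$, or $\|D_k\|>r_0/2$. Set $\upsilon_t=4D_k$ on $[\sigma_k,\sigma_{k+1})$ for $k<k^*$, and $\upsilon_t=0$ afterwards.

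Fix $k<k^*$ and $t\in[\sigma_k,\sigma_{k+1}]$. The path $Y_t-\sqrt{2T}(\mathsf B_t-\mathsf B_{\sigma_k})$ is absolutely continuous and stays within $\epsilon^2$ of $Y_t$. By (5), its norm cannot increase past 10. Therefore
$$\|Y_t\|\le11,\qquad\|Y_t-Y_{\sigma_k}\|\le\epsilon^2+C\Delta_k.\tag{21}$$

The isotropic noise cancels in the difference
$$D_{k+1}-D_k=-\alpha u_k+\int_{\sigma_k}^{\sigma_{k+1}}(\nabla f(Y_t)-4D_k)\,dt.$$
Condition on the history $\mathcal H_k$ before $R_k$ is drawn. By Lemma 2(b) and (20), this difference has second moment at most $C\alpha\epsilon^2$.

Weak convexity gives $\langle x_k'-Y_t,\zeta'_k-\nabla f(Y_t)\rangle\ge-3\|x'_k-Y_t\|^2$. All these vectors are bounded, so Lemma 2(c) and (21) imply
$$\langle D_k,\zeta_k'-\nabla f(Y_t)\rangle\ge-3\|D_k\|^2-C(\epsilon+\Delta_k).$$
Integrating in $t$ and using (20), we obtain
$$\mathbb E[\|D_{k+1}\|^2|\mathcal H_k]\le(1-2\alpha)\|D_k\|^2+C\alpha\epsilon.$$
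Summation gives
$$\mathbb E\|D_{k^*}\|^2+2\alpha\,\mathbb E\sum_{k<k^*}\|D_k\|^2\le\epsilon^2+C\epsilon\alpha K_0\le Cn^{-7}\log n.\tag{22}$$

The control $\upsilon$ is bounded and adapted. By Girsanov's theorem, the relative entropy of $Y$ with respect to $X$ on $[0,t_*]$ is at most
$$\frac1{4T}\,\mathbb E\int\|\upsilon_t\|^2dt=\frac{4\alpha}T\,\mathbb E\sum_{k<k^*}\|D_k\|^2\le Cn^{-4}\log n.$$
By Pinsker's inequality and Step 1, $Y$ hits $\mathcal S$ by time $t_*$, except with probability $Cn^{-2}\sqrt{\log n}$.

**Step 4: conclusion.** Let $K\ge K_0$. By Step 3, (20), (22) and Chebyshev's inequality, the following hold together, except with probability $1/n$:

- $Y$ hits $\mathcal S$ by time $t_*$;
- $\sigma_{K_0}>t_*$ and $\max_{k<K_0}\Delta_k\le\sqrt\epsilon$;
- $\|D_{k^*}\|\le r_0/2$.

Apply Lemma 3 to the wells $(0,3)$ and $(\pm x^\star,r_0)$ from (6). This excludes an event of probability at most $3Ke^{-n}$.

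The first well keeps $\|\bar x_k\|\le9$ for $k\le K$, so $k^*=K_0$. The hitting time of $Y$ therefore lies in $[\sigma_k,\sigma_{k+1})$ for some $k<k^*$. By (21),
$$d(\bar x_k)\le r_0+r_0/2+C\sqrt\epsilon\le2r_0.$$
The wells at $\pm x^\star$ then give $d(\bar x_K)\le3r_0=\eta$. □
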